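# A necessary and sufficient condition for eliminating strict state and input constraints of nonlinear systems by a causal change of variables

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper determines when the state and input constraints of an optimal control problem can be absorbed entirely into a change of the input variable. The system is smooth, the horizon is finite, the input set is compact and convex, and the state constraints define an arbitrary open set. The strictly feasible controls are homeomorphic to the space of all bounded inputs, causally in both directions, if and only if the remaining strictly feasible controls form a contractible set at every point that they visit. The correspondence is then realized by a smooth filter with $n+2$ states, where $n$ is the dimension of the system. For linear systems with convex constraints, no added state is needed. For control-affine systems whose viability kernel has only salient or reentrant corners, elimination from all feasible initial conditions is decided by a pointwise test. In general, added states can be indispensable, and the condition is algorithmically undecidable.

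KEY WORDS: optimal control; state constraints; saturation functions; interior methods; viability; safety filters

## 1. INTRODUCTION

This paper studies when a constrained optimal control problem can be rewritten, exactly, as an unconstrained one. The aim is to replace the control $u$ by a free input $\nu$, so that every bounded $\nu$ produces a strictly feasible trajectory and every strictly feasible control is produced exactly once. The substitution has to be causal for the new problem to be a control problem again.

For input constraints, this is achieved by *saturation functions*, which Malisani, Chaplais and Petit [1] construct for products of smooth convex sets. They treat state constraints by an interior penalty. The resulting problem has no explicit constraint, but its cost is infinite at every input that violates a state constraint. An algorithm must therefore still start in the feasible set and remain there. The same holds in the later convergence theory [2].

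Saturation functions for state constraints are known under structural assumptions. Graichen and Petit [3] treat systems with $m$ inputs and at most $m$ state constraints of well-defined relative degree. More general constraints are handled in [4], at the price of new equality constraints. For discrete-time linear systems, gauge maps parameterize the inputs that preserve a given invariant polytope [5]. To our knowledge, the systems whose constraints can be eliminated have not been characterized.

A related question arises in closed loop. Safety filters keep a feasible plan in reserve in order to correct an arbitrary input [6, 7]. Continuous safe feedback is subject to topological obstructions of Brockett's type [8, 9], which give necessary conditions only. Continuous choices of open-loop controls appear in Coron's work on time-varying stabilization [10]. They also appear in Farber's theorem [11] that a configuration space has a continuous motion planner exactly when it is contractible.

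We give a necessary and sufficient condition, with no assumption on the number, order or convexity of the state constraints, and no controllability assumption. The proof uses Michael's selection theorem [12] to choose plans continuously. The main step turns such a choice into an invertible filter, which replans according to a clock driven by the energy of $\nu$. Updating on demand is borrowed from event-triggered control [13]. Imitating a discrete update by a periodic clock and a cubic attraction is borrowed from analog computation [14, 15].

Section 2 states the problem. Section 3 relates contractibility to continuous planning, and Section 4 constructs the filter and proves the characterization. Section 5 treats elimination without added states. Section 6 shows the limits of any simpler theory, and Section 7 gives a recipe and an example. Section 8 concludes. Three proofs are placed in appendices.

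## 2. NOTATIONS, STATEMENT OF THE PROBLEM, AND OUTLINE OF THE RESULTS

Consider, on $[0,T]$, the system

$$\dot x=f(t,x,u),\qquad x\in\mathbb R^n,\quad u\in\mathcal C\subset\mathbb R^m. \tag{1}$$

The set $\mathcal C$ is compact and convex, with nonempty interior $U$. After a translation, $0\in U$. The map $f$ is smooth ($C^\infty$), and $|f(t,x,u)|\le D(1+|x|)$ for $u\in\mathcal C$. Points of $Q=[0,T]\times\mathbb R^n$ are written $\zeta=(t,x)$, and $F(\zeta,u)=(1,f(t,x,u))$.

The state constraint is $\zeta\in\Omega$, where $\Omega$ is any relatively open subset of $Q$. In [1], $\Omega=[0,T]\times\{g_i<0,\ i=1,\dots,q\}$. Moving obstacles and open terminal constraints are also allowed here.

Let $\mathcal U=L^\infty([0,T],\mathcal C)$. A control is *strict* if its values lie almost everywhere in a compact subset of $U$. It is *safe from* $\zeta=(t,x)$ if the graph over $[t,T]$ of the trajectory starting at $\zeta$ lies in $\Omega$. We set

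$$\mathcal P(\zeta)=\{\text{strict controls on }[t,T]\text{ that are safe from }\zeta\},\qquad W=\{\zeta:\mathcal P(\zeta)\ne\emptyset\}.$$

The set $\mathcal P(\zeta)$ carries the $L^\infty$ topology; for $\zeta\in\Omega$ with $t=T$ it is a point. The set $\mathcal P(0,x_0)$ is $\mathcal U^{\rm strict}\cap\mathcal X^{\rm strict}$ in the notation of [1]. We call $W$ the *viability kernel*.

We give $\mathcal U$ the $L^1$ topology. When $f$ is affine in $u$, the weak topology of $L^2$ may be used instead. In both cases trajectories depend continuously on $(\zeta,u)$, so that

$$\{(\zeta,u)\in Q\times\mathcal U:\ u\text{ is safe from }\zeta\}\quad\text{is open.} \tag{2}$$

Smooth $U$-valued controls are dense in $\mathcal U$. Hence $W$ is open in $Q$, and every safe trajectory stays in $W$.

Let $S\subset W$ be a nonempty set of initial conditions. The main cases are $S=\{(0,x_0)\}$ and $S=W$. The *visited set* $\mathcal R$ is the union of the graphs of the trajectories that start at some $\zeta_0\in S$ with a control in $\mathcal P(\zeta_0)$. By concatenation, a trajectory that starts in $S$ with a strict control remains in $\mathcal R$ as long as it remains in $W$.

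**Definition 1 (Causal change of variables)**
A causal change of variables at $\zeta_0=(t_0,x_0)$ is a homeomorphism $\Phi:L^\infty([t_0,T],\mathbb R^m)\to\mathcal P(\zeta_0)$ such that, for every $t$,

$$\nu=\nu'\text{ a.e. on }[t_0,t]\iff\Phi(\nu)=\Phi(\nu')\text{ a.e. on }[t_0,t].$$

**Definition 2 (Saturation filter)**
A saturation filter of order $d$ for $S$ is a system

$$\dot w=a(t,x,w,\nu),\qquad u=\phi(t,x,w,\nu),\qquad w(t_0)=w_0(\zeta_0)\in\mathbb R^d, \tag{3}$$

where $a$ and $\phi$ are smooth on $\mathcal D\times\mathbb R^m$ for an open subset $\mathcal D$ of $Q\times\mathbb R^d$, with two properties.

- Each map $\phi(t,x,w,\cdot)$ is a diffeomorphism from $\mathbb R^m$ onto $U$.
- For every $\zeta_0\in S$ and every $\nu\in L^\infty$, the solution of (1), (3) exists in $\mathcal D$ up to time $T$, and $\Phi:\nu\mapsto u$ is a bijection onto $\mathcal P(\zeta_0)$.

The filter is *static* if $d=0$.

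The inverse of $\Phi$ is computed from the same equations, with $\nu=\phi(t,x,w,\cdot)^{-1}(u)$. Solutions of smooth differential equations depend smoothly on $L^\infty$ inputs. Therefore $\Phi$ is a smooth diffeomorphism and a causal change of variables.

We use the following classical fact [16, Theorem 3.6].

**Lemma 1 (Moment maps)**
Let $\eta$ be a positive measure on $\mathbb R^k$ whose Laplace transform is finite everywhere and whose support is not contained in a hyperplane. Then $\xi\mapsto\nabla\log\int e^{\xi\cdot y}d\eta(y)$ is a diffeomorphism from $\mathbb R^k$ onto the interior of the convex hull of the support.

For Lebesgue measure on $\mathcal C$, the derivative of this map is a covariance matrix, hence bounded. Rescaling the argument gives a smooth, $1$-Lipschitz diffeomorphism $\psi:\mathbb R^m\to U$, which we fix.

### 2.1. Outline of the results

Theorem 1 shows that a saturation filter exists exactly when all the sets $\mathcal P(\zeta)$, $\zeta\in\mathcal R$, are contractible, and that order $n+2$ then suffices. Theorems 2 and 3 give static filters for two classes of systems. Theorem 4 shows that static filters do not always suffice, and that no algorithm decides the condition.

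## 3. FROM CONTRACTIBLE CONTROL SETS TO SMOOTH PLANNERS

### 3.1. A necessary condition

**Proposition 1 (Necessity of contractibility)**
If a causal change of variables exists at every point of $S$, then $\mathcal P(\zeta)$ is contractible for every $\zeta\in\mathcal R$.

*Proof*
Let $\zeta=(t,x)$ be reached from $\zeta_0\in S$ by $u=\Phi(\nu)$. The inputs that agree with $\nu$ on $[t_0,t]$ form an affine space. The map $\Phi$ sends it homeomorphically onto the set of elements of $\mathcal P(\zeta_0)$ that agree with $u$ on $[t_0,t]$. This set is a copy of $\mathcal P(\zeta)$. □

### 3.2. Construction of a planner

**Definition 3 (Planner)**
A planner on $E\subset W$ is a continuous map $\sigma:E\to\mathcal U$ such that $\sigma(\zeta)$ is safe from $\zeta$ for every $\zeta\in E$.

A nonempty space is *$n$-connected* if every continuous map into it from a sphere of dimension at most $n$ extends to the ball.

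**Proposition 2 (Existence of a planner)**
If $\mathcal P(\zeta)$ is $n$-connected for every $\zeta\in E\subset W$, there is a planner on $E$.

*Proof*
Michael's theorem [12, Theorem 1.2] concerns a lower semicontinuous set-valued map from a paracompact space of dimension at most $n+1$ to a complete metric space $Y$. It gives a continuous selection when the values are closed, $n$-connected and equi-locally $n$-connected. The last property holds, in particular, if $Y$ has a basis of open sets that meet each value in an empty or contractible set.

Let $Y$ be the set of pairs $(\zeta,u)\in Q\times L^\infty([0,T],\mathbb R^m)$ with $u$ strict and safe from $\zeta$. It is open, hence completely metrizable. Assign to $\zeta\in E$ the fiber of $Y$ above $\zeta$.

This fiber is closed in $Y$. It is the product of $\mathcal P(\zeta)$ with the convex set of strict controls on $[0,t]$, so it is $n$-connected. The map is lower semicontinuous because $Y$ is open. Products of balls contained in $Y$ meet each fiber in a convex set. Finally, $\dim E\le n+1$. We obtain a selection that is continuous into $L^\infty$, hence into $\mathcal U$. □

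**Proposition 3 (Smoothing)**
If there is a planner on $E$, there are an open set $O\subset\mathbb R^{1+n}$ containing $E$ and a smooth map $\sigma:O\times\mathbb R\to U$ such that $\sigma(z,\cdot)$ is safe from $z$ for every $z\in O\cap Q$. In particular, $O\cap Q\subset W$.

*Proof*
Let $\sigma_0$ be the planner. By (2), for each $z\in E$ there are a convex open neighborhood $V_z$ of $\sigma_0(z)$ in $\mathcal U$ and a radius $r_z>0$ such that

- every control in $V_z$ is safe from every point of $B(z,r_z)\cap Q$;
- $\sigma_0(E\cap B(z,2r_z))\subset V_z$.

Let $O$ be the union of the balls $B(z,r_z)$. Take a locally finite smooth partition of unity $(\chi_j)$ on $O$, with compact supports in balls $B(z_j,r_{z_j})$.

For each $i$, only finitely many supports meet that of $\chi_i$. Among the corresponding sets $V_{z_j}$, consider those that contain $\sigma_0(z_i)$, and choose a smooth $a_i:\mathbb R\to U$ in their intersection. Put

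$$\sigma(z,t)=\sum_i\chi_i(z)a_i(t).$$

Given $z\in O\cap Q$, let $j$ have the largest radius among the indices with $\chi_j(z)\ne0$. If $\chi_i(z)\ne0$, then $|z_i-z_j|<2r_{z_j}$. Hence $\sigma_0(z_i)\in V_{z_j}$, and so $a_i\in V_{z_j}$. By convexity, $\sigma(z,\cdot)$ belongs to $V_{z_j}$ and is safe from $z$. □

## 4. ELIMINATION OF THE CONSTRAINTS BY A FILTER WITH A CLOCK

In Sections 4.1–4.3 we assume that there is a planner on $\mathcal R$, and take $O\supset\mathcal R$ and $\sigma$ from Proposition 3.

A planner does not directly give a safe feedback, because replanning at every instant may lead the state to the boundary of $W$. Staying close to a single plan is safe, but misses most feasible controls. We therefore store a point $z$, perturb its plan by a small multiple of $\nu$, and renew $z$ whenever $\int(1+|\nu|^2)dt$ has increased by a fixed amount. A bounded input causes finitely many renewals, which gives safety. Large inputs cause frequent renewals, which gives surjectivity.

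### 4.1. Margins

Call $r>0$ a *margin* at $z\in O$ if every $u\in\mathcal U$ with $\|u-\sigma(z,\cdot)\|_{L^1}\le r$ is safe from every $\zeta\in Q$ with $|\zeta-z|\le r$. Let $\bar r(z)$ be the supremum of the $r\le1$ such that $B(z,r)\subset O$ and $r$ is a margin at every point of $B(z,r)$.

By (2), $\bar r>0$. If $r$ qualifies at $z$ and $|z-z'|<r$, then $r-|z-z'|$ qualifies at $z'$. Thus $\bar r$ is $1$-Lipschitz. Choose a smooth $\rho$ on $O$ with $\bar r/70\le\rho\le\bar r/50$. For every $z\in O$:

**(M1)** $44\rho(z)$ is a margin at $z$.

**(M2)** The closed ball of center $z$ and radius $12\rho(z)$ lies in $O$, and $\rho(z)/2\le\rho\le2\rho(z)$ on it.

### 4.2. Equations of the filter

Choose smooth $8$-periodic functions $\chi,\lambda,\mu:\mathbb R\to[0,1]$ such that, modulo $8$,

- $\chi=1$ on $[0,3]$ and $\chi=0$ on $[4,7]$;
- $\lambda=0$ on $[1,2]$ and $\lambda=1$ on $[3,8]$;
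- $\mu=1$ on $[5,6]$, and the support of $\mu$ lies in $(4,7)$.

The state of the filter is $w=(z,\theta)\in\mathbb R^{n+1}\times\mathbb R$, with $z(t_0)=\zeta_0$ and $\theta(t_0)=0$. Writing $\zeta=(t,x)$, the equations are

$$u=\psi\Big(\chi(\theta)\,\psi^{-1}(\sigma(z,t))+\big[1-\chi(\theta)+\chi(\theta)\rho(z)\big]\nu\Big), \tag{4}$$

$$\dot\theta=1+|\nu|^2+\lambda(\theta)\frac{|F(\zeta,u)|}{\rho(\zeta)}, \tag{5}$$

$$\dot z=\dot\theta\,\mu(\theta)\frac{|\zeta-z|^2}{\rho(\zeta)^2}\,(\zeta-z). \tag{6}$$

The domain $\mathcal D$ consists of the points with $\zeta\in O\cap Q$ for which $z\in O$ or $\theta\in(4,7)$ modulo $8$. In the latter case, the terms containing $\chi$ are read as zero. Since $|F|\ge1$, the equations are smooth on $\mathcal D\times\mathbb R^m$. The bracket in (4) is positive, so $\nu\mapsto u$ is a diffeomorphism onto $U$.

The clock $\theta$ is increasing. We call $[0,3]$ modulo $8$ the *holding arcs*, and $[3,8]$ modulo $8$ the *reloading arcs*.

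### 4.3. Safety and invertibility

**Proposition 4 (Behavior on one arc)**
Let $\zeta_0\in S$ and $\nu\in L^\infty$. On each arc that it enters, the maximal solution of (1), (4)–(6) stays in a compact subset of $\mathcal D$, the control is strict, and $\zeta$ stays in $\mathcal R$. Moreover:

(a) at the start of each holding arc, $z\in O$ and $|\zeta-z|\le44\rho(z)$;

(b) whenever $\theta\notin(4,7)$ modulo $8$, one has $|z-\zeta'|\le12\rho(\zeta')$ for some point $\zeta'$ already visited by the trajectory.

*Proof*
We argue by induction on the arcs. Properties (a) and (b) hold initially.

On a holding arc, $z$ is constant and $2\int|\nu|\,dt\le\int\dot\theta\,dt\le3$. Since $\psi$ is $1$-Lipschitz,

$$\int|u-\sigma(z,t)|\,dt\le\tfrac32\rho(z),$$

where the integrals are over the part of the arc covered by the solution. Complete $u$ by $\sigma(z,\cdot)$ outside this time interval. The resulting control is strict. By (a) and (M1), it is safe from the starting point of the arc. The piece of trajectory, endpoints included, thus lies in $W$, hence in $\mathcal R\subset O$. This proves the assertions on a holding arc.

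Let a reloading arc start at $\zeta_1\in\mathcal R$, and put $\rho_1=\rho(\zeta_1)$. We use $\theta\in[3,8]$ as the independent variable. Since $\lambda=1$, we have $|d\zeta/d\theta|\le\rho(\zeta)$. By (M2), throughout the arc,

$$|\zeta-\zeta_1|\le10\rho_1,\qquad\rho(\zeta)\le2\rho_1 .$$

Set $e=|z-\zeta_1|-10\rho_1$. Where $e>0$, we have $|\zeta-z|\ge e$, and the component of $\zeta-z$ in the direction of $z-\zeta_1$ is at most $-e$. Equation (6) gives

$$\frac{de}{d\theta}\le-\mu(\theta)\frac{e^3}{4\rho_1^2}.$$

So $\max(e,0)$ does not increase, and $z$ is bounded. On $[5,6]$, the derivative of $e^{-2}$ is at least $1/(2\rho_1^2)$ as long as $e>0$. Whatever its initial value, $e\le\sqrt2\rho_1$ for $\theta\ge6$. Therefore, on $[6,8]$,

$$|z-\zeta_1|\le12\rho_1,\qquad|\zeta-z|\le22\rho_1\le44\rho(z).$$

Before $\theta$ enters the support of $\mu$, the point $z$ keeps its former value in $O$. From then until $\theta=6$, the domain $\mathcal D$ places no restriction on $z$. Afterwards $z$ lies in a compact subset of $O$, by (M2).

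The solution thus stays in a compact subset of $\mathcal D$, and (a) and (b) persist. The argument of $\psi$ in (4) is bounded, so $u$ is strict. Since $\zeta\in O\cap Q\subset W$, the trajectory stays in $\mathcal R$. □

**Proposition 5 (Completeness and bijectivity)**
Equations (4)–(6) define a saturation filter of order $n+2$ for $S$.

*Proof*
Each period contains an interval of length one in $\theta$ on which $\dot\theta=1+|\nu|^2$. The number of completed periods is therefore at most $T+\|\nu\|_{L^2}^2$. By Proposition 4, the solution stays in a compact subset of $\mathcal D$. It exists up to time $T$, and $u\in\mathcal P(\zeta_0)$.

Conversely, let $u\in\mathcal P(\zeta_0)$. The graph $K$ of its trajectory is a compact subset of $\mathcal R\subset O$. Substitute

$$\nu=\frac{\psi^{-1}(u)-\chi(\theta)\psi^{-1}(\sigma(z,t))}{1-\chi(\theta)+\chi(\theta)\rho(z)} \tag{7}$$

in (5)–(6), and take the maximal solution. On compact subintervals of its domain, $\nu$ is bounded and Proposition 4 applies. By (b), whenever $\chi(\theta)\ne0$, the point $z$ belongs to

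$$K'=\bigcup_{\zeta\in K}\bar B\big(\zeta,12\rho(\zeta)\big),$$

which is a compact subset of $O$. Hence (7) is bounded on the whole maximal interval.

Extend $\nu$ by zero and apply the first part of the proof. It shows that the maximal solution stays in a compact subset of $\mathcal D$, so it reaches time $T$. Thus $u=\Phi(\nu)$. Any preimage of $u$ satisfies (7) and yields a solution of the same initial value problem, so the preimage is unique. □

### 4.4. First main result

**Theorem 1 (Characterization of the constraints that can be eliminated)**
In the setting of Section 2, the following statements are equivalent.

(i) $\mathcal P(\zeta)$ is contractible for every $\zeta\in\mathcal R$.

(ii) $\mathcal P(\zeta)$ is $n$-connected for every $\zeta\in\mathcal R$.

(iii) There is a planner on $\mathcal R$.

(iv) There is a saturation filter of order $n+2$ for $S$.

(v) There is a causal change of variables at every point of $S$.

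*Proof*
Clearly (i) implies (ii). Proposition 2 shows that (ii) implies (iii). Propositions 3 and 5 show that (iii) implies (iv). We saw after Definition 2 that (iv) implies (v). Proposition 1 shows that (v) implies (i). □

Statement (v) allows a change of variables that is merely continuous and has infinite memory. Whenever one exists, there is also a smooth one with $n+2$ states.

### 4.5. Consequences

**Corollary 1 (An unconstrained optimal control problem)**
Assume that (i) holds for $S=\{(0,x_0)\}$, and let $\Phi$ be given by the filter. Let $K$ be a real function on $\mathcal P(0,x_0)$, for instance the penalized cost of [1]. Then $K\circ\Phi$ is finite on all of $L^\infty$ and has the same infimum as $K$. The map $\Phi$ matches their global minimizers, their $L^\infty$-local minimizers and, if $K$ is differentiable, their stationary points.

*Proof*
The map $\Phi$ is a diffeomorphism. □

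For an integral cost, the new problem has $2n+2$ states and no constraint. If strictly feasible controls approach the optimal value (Assumption 3 of [1]), its infimum with zero penalty is exactly that value. An optimum that touches the constraints is only approached, as with any interior method.

The filter also acts as a safety filter. Given a desired $U$-valued control, compute $\nu$ by (7) and truncate it smoothly beyond a level $M$. The output is always safe. Every $u\in\mathcal P(\zeta_0)$ passes unchanged once $M$ is large enough.

**Corollary 2 (Uniqueness of penalized solutions implies elimination)**
Let $f$ be affine in $u$, and $\Omega=[0,T]\times\{g_i<0\}$ with $g_i\in C^1$. Let $\ell$ be continuous, and convex in $u$. Let $\beta:\mathcal C\to[0,\infty]$ be convex and lower semicontinuous, with $\beta(0)=0$. Fix $\epsilon>0$ and $n_g>1$, and minimize

$$\int_t^T\Big[\ell(x,u)+\epsilon\beta(u)+\epsilon\sum_i(-g_i(x))^{-n_g}\Big]ds$$

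over the controls that are safe from $\zeta$. If the minimizer is unique for every $\zeta\in\mathcal R$, then the statements of Theorem 1 hold.

*Proof*
Give $\mathcal U$ the weak topology, for which it is compact and metrizable. Let $\zeta_k\to\zeta$ in $\mathcal R$, and let $u_k\rightharpoonup u$, with $u_k$ safe from $\zeta_k$ and of bounded cost. The trajectories converge uniformly.

The limit trajectory cannot reach $g_i=0$. Indeed, it is Lipschitz, so its penalty integral would diverge before the first contact, contradicting Fatou's lemma. This is the argument of [1, Theorem 1]. By convexity, the cost of $u$ is at most the lower limit of the costs. In particular, minimizers exist.

Let $\sigma(\zeta)$ be the minimizer, extended by zero to $[0,t)$. By (2), it is safe from nearby points, and its cost is continuous there. Thus every weak limit point of $\sigma(\zeta_k)$ is optimal at $\zeta$, and equals $\sigma(\zeta)$. So $\sigma$ is a planner. □

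Consequently, if a single set $\mathcal P(\zeta)$, $\zeta\in\mathcal R$, is not contractible, then every such cost and every $\epsilon>0$ give several minimizers at some point of $\mathcal R$.

**Corollary 3 (The condition is local on the boundary of the kernel)**
A saturation filter for $S=W$ exists if and only if each point of $\partial W$ has a neighborhood $N$, a duration $h>0$ and a continuous map $\sigma:N\cap W\to\mathcal U$ such that $\sigma(\zeta)$ keeps the trajectory from $\zeta$ in $W$ up to time $\min(t+h,T)$.

*Proof*
Necessity follows from (iii). For the converse, note that such data also exist near the other points of $Q$, with $\sigma=0$. By a partition of unity, there is a continuous $\delta:Q\to(0,\infty)$ with the following property. All trajectories from $\zeta$ remain, up to time $T(\zeta)=\min(t+\delta(\zeta),T)$, in one neighborhood $N$ whose duration $h$ is at least $\delta(\zeta)$.

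For $\zeta\in W$, apply Theorem 1 with horizon $T(\zeta)$, constraint set $W$ and $S=\{\zeta\}$. It shows that the strict controls keeping the trajectory in $W$ up to $T(\zeta)$ form a contractible set. Because $T(\cdot)$ is continuous, these sets have an open graph, and the proof of Proposition 2 gives a continuous selection.

Apply this selection repeatedly, restarting at each endpoint. Since $\delta$ is bounded below on compact subsets of $Q$, time $T$ is reached in a locally bounded number of steps. The concatenation is a planner on $W$. □

**Corollary 4 (One time-invariant filter for all horizons)**
Let $f$ be independent of $t$, and let $X\subset\mathbb R^n$ be open. Suppose that, for every $x\in X$, the strict controls on $[0,1]$ that keep the trajectory from $x$ in $X$ form a nonempty contractible set. Then a single time-invariant system (3) of order $n+2$ is a saturation filter for $\Omega=[0,T]\times X$ and $S=\{0\}\times X$, for every $T>0$.

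*Proof*
By concatenation, $W=\Omega$ for every $T$. Proposition 2 gives a planner on $\{0\}\times X$ with horizon $1$. Concatenating it five times and applying Proposition 3 gives a smooth $\sigma_0:X\times\mathbb R\to U$ that is safe on $[0,5]$.

For $z=(s,y)\in O=\mathbb R\times X$, put $\sigma(z,t)=\sigma_0(y,t-s)$. Define margins $r\le1$ using the norm of $L^1(s-1,s+5)$ and safety up to time $s+5$. They do not depend on $s$, so $\rho$ can be chosen independent of $s$.

A holding arc starts by time $s+1$ and lasts at most three units of time. These margins therefore keep the state in $X$ during the arc, which is the only use of (M1) in Proposition 4. Propositions 4 and 5 then apply for every $T$. Replacing the filter state $s$ by $t-s$ makes (4)–(6) time-invariant. □

## 5. ELIMINATION WITHOUT ADDED STATES

### 5.1. Static filters and safe feedback

The next proposition rescales the input as in Sontag [17], using an integral penalty as a Lyapunov function.

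**Proposition 6 (Static filters)**
A static saturation filter for $S=W$ exists if and only if there is a smooth feedback $k:W\to U$ whose trajectories all remain in $W$ up to time $T$.

*Proof*
Given a filter, take $k=\phi(\cdot,0)$. Conversely, choose a smooth proper function $h:W\to[0,\infty)$, and let $\dot h$ denote its derivative along the closed loop. Along the closed-loop trajectory from $\zeta$, define

$$B(\zeta)=h(\zeta(T))+\int_t^T\big(1+\dot h(\zeta(s))^2\big)ds.$$

Then $B$ is smooth, $B\ge h$, and $dB\cdot F(\zeta,k(\zeta))\le-1$. By continuity and a partition of unity, there is a smooth $r:W\to(0,1]$ such that

$$dB\cdot F\big(\zeta,\psi(\psi^{-1}(k(\zeta))+v)\big)\le0\quad\text{whenever }|v|\le r(\zeta)B(\zeta).$$

Set $\phi(\zeta,\nu)=\psi\big(\psi^{-1}(k(\zeta))+r(\zeta)\nu\big)$. Along any solution, $B\le\max(B(\zeta_0),\|\nu\|_\infty)$. The solution therefore stays in a compact subset of $W$, and $u\in\mathcal P(\zeta_0)$. For $u\in\mathcal P(\zeta_0)$, the only possible input is $\nu=(\psi^{-1}(u)-\psi^{-1}(k))/r$, and it is bounded along the trajectory. □

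### 5.2. Second main result

For convex problems the state can be freed as well, which is the form of transformation sought in [3]. The construction is a time-dependent relative of the entropic barrier [18]. Let $\Omega_t$ and $W_t$ denote the slices at time $t$, and let $I=\{t:W_t\ne\emptyset\}$. This is a relatively open subinterval of $[0,T]$ containing $T$.

**Theorem 2 (Linear systems with convex constraints)**
Assume that $f$ is affine in $(x,u)$ and that every $\Omega_t$ is convex. Then there is a static saturation filter for $S=W$. There is also a diffeomorphism $(t,\xi)\mapsto(t,\Psi(t,\xi))$ from $I\times\mathbb R^n$ onto $W$. In the variables $(\xi,\nu)\in\mathbb R^n\times\mathbb R^m$, the system is smooth and unconstrained, and its solutions exist up to $T$ for every initial state and every bounded input.

*Proof*
Each $W_t$ is open and convex. Consider the triples $(s,y,a)$ in which $a$ is a smooth $U$-valued control, $y$ is a corresponding solution of (1), and the graph of $y$ over $[s,T]$ lies in $\Omega$. Choose a sequence $(s_j,y_j,a_j)$ that is uniformly dense among these triples and contains a dense subset of those with $s=0$.

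Call $j$ *active* at $t$ if $s_j<t$ or $s_j=0$. A safe trajectory starting at a time $t>0$ can be prolonged slightly backward in $\Omega$. Hence the points $y_j(t)$ with $j$ active form a dense subset of $W_t$.

Choose smooth nondecreasing functions $\omega_j\ge0$, positive exactly where $j$ is active. Take them small enough that

$$Z(t,\xi)=\sum_j\omega_j(t)e^{\xi\cdot y_j(t)}\quad\text{and}\quad\sum_j\omega_j(t)a_j(t)e^{\xi\cdot y_j(t)}$$

converge with all derivatives on compact sets. For $t\in I$, put $\pi_j=\omega_je^{\xi\cdot y_j}/Z$ and

$$\Psi=\nabla_\xi\log Z=\sum_j\pi_jy_j,\qquad k=\sum_j\pi_ja_j\in U.$$

By Lemma 1, $\Psi(t,\cdot)$ is a diffeomorphism onto $W_t$. This gives the change of coordinates and makes $k$ a smooth function on $W$. Since $f$ is affine, $f(t,\Psi,k)=\sum_j\pi_j\dot y_j$.

Define, on $I\times\mathbb R^n$, the lower semicontinuous function

$$B(t,x)=\sup_\xi\,[\xi\cdot x-\log Z(t,\xi)].$$

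If $x\notin W_t$, there is a $\xi$ with $\xi\cdot(y_j(t)-x)<0$ for every active $j$. Large multiples of $\xi$ show that $B(t,x)=+\infty$. At $x=\Psi(t,\xi)$, we have $\partial_xB=\xi$ and $\partial_tB=-\partial_t\log Z$. Hence

$$\partial_tB+\partial_xB\cdot f(t,x,k)=-\frac1Z\sum_j\dot\omega_je^{\xi\cdot y_j}\le0.$$

A closed-loop trajectory is Lipschitz, so it has a limit at the end of its interval of existence. There $B$ is finite, so the limit belongs to $W$. The trajectory therefore remains in $W$ up to $T$, and Proposition 6 applies. □

### 5.3. Corners of the viability kernel

The boundary of a viability kernel can be studied through Pontryagin extremals [19]. We now read the condition of Theorem 1 on this boundary.

**Proposition 7 (A first-order obstruction)**
Assume that there is a planner on $W$. Let $\zeta_*\in\partial W$ with $0<t_*<T$. Let $h$ be $C^1$, with $h(\zeta_*)=0$ and $\{h<0\}\subset W$ near $\zeta_*$. Then $\min_{u\in\mathcal C}dh(\zeta_*)\cdot F(\zeta_*,u)\le0$.

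*Proof*
Suppose not, and scale $h$ so that $p=\nabla h(\zeta_*)$ is a unit vector. Near $\zeta_*$, we have $p\cdot F\ge c>0$ and $|F|\le M$ for all controls. Put $L=1+2M/c$, and use orthonormal coordinates $w_i$ on $p^\perp$. For small $s>0$, all the points $\zeta_*+w-sp$ with $\max_i|w_i|\le Ls$ belong to $W$, since $h=-s+o(s)$ there.

Let $G(w,\tau)\in W$ be the point reached from $\zeta_*+w-sp$ by following its plan for a duration $\tau\in[0,2s/c]$. The map $G$ is continuous. The component of $G-\zeta_*$ along $p$ is negative at $\tau=0$ and positive at $\tau=2s/c$. Its $i$th component in $p^\perp$ has the sign of $w_i$ when $w_i=\pm Ls$. By the Poincaré–Miranda theorem, $G$ takes the value $\zeta_*$, which is not in $W$. This is a contradiction. □

**Assumption 1 (Salient or reentrant corners)**
There is a smooth field $e:Q\to\mathbb R^n$ with the following property. Near each $\zeta_*\in\partial W$, one has $W=\{h<0\}$, where $h$ is Lipschitz and increases along $(0,e)$ at a rate bounded below by a positive constant. If $0<t_*<T$, one can take $h=\max_ih_i$ (a *salient* point) or $h=\min_ih_i$ (a *reentrant* point). Here the $h_i$ are finitely many $C^1$ functions that vanish at $\zeta_*$ and satisfy $\partial_xh_i\cdot e>0$. Smooth boundary points count as salient.

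### 5.4. Third main result

**Theorem 3 (A pointwise test)**
Let $f$ be affine in $u$, let $S=W$, and let Assumption 1 hold. The following statements are equivalent.

(a) There is a saturation filter of some order.

(b) There is a static saturation filter.

(c) At every reentrant point $\zeta_*$, there is a $u\in\mathcal C$ such that

$$dh_i(\zeta_*)\cdot F(\zeta_*,u)\le0\quad\text{for all }i. \tag{8}$$

*Proof*
Clearly (b) implies (a). Assume (a), so that Theorem 1 gives a planner on $W$. At a reentrant point, Proposition 7 applies to every convex combination of the $h_i$. The minimax theorem then gives (8). That (c) implies (b) is proved in Appendix A. □

## 6. LIMITS OF SIMPLER CONSTRUCTIONS AND CRITERIA

Theorems 2 and 3 might suggest that added states are never needed, or that a finite computation can always replace contractibility. Both statements are false, already for $\dot x=u$.

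**Theorem 4 (Need for memory, and undecidability)**

(a) For $\dot x=u$ in $\mathbb R^4$, there are a ball $\mathcal C$, an open set $\Omega$ and a point $\zeta_0\in W$ such that a saturation filter exists for $S=W$, but no static one exists, even for $S=\{\zeta_0\}$.

(b) Consider $\dot x=u$ in $\mathbb R^n$, with $T=1$, a rational polytope $\mathcal C$, finitely many fixed closed rational polyhedral obstacles, and a rational initial state. No algorithm decides, given $n$ and these data, whether a saturation filter exists.

The proofs are in Appendices B and C. The obstruction in (a) is of the same nature as Wilson's theorem [20] that the basin of an asymptotically stable equilibrium is a Euclidean space.

## 7. 'COOKBOOK' AND ILLUSTRATION

### 7.1. Steps of the construction

| Step | Action |
|---|---|
| 1 | Find a safe open-loop control that depends continuously on the initial condition. It may be a backup maneuver or the unique solution of a penalized problem. |
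| 2 | Smooth it as in Proposition 3. |
| 3 | Choose a smooth $\rho>0$ satisfying (M1) and (M2). |
| 4 | Append (5)–(6) to the dynamics and substitute (4) for $u$. |
| 5 | Minimize over $\nu$ from any bounded initial guess. Every bounded iterate is strictly feasible. |

By Theorem 1, if no control as in Step 1 exists on $\mathcal R$, then no causal change of variables exists at some point of $S$.

### 7.2. Example: navigation around an island

Consider $\dot x=(c,0)+u$ in the plane, with $|u|\le1$ and the constraint $|x|>1$.

If $0\le c\le1$, the control $(-c,0)$ is safe from every point of $\Omega$. Thus $W=\Omega$ has a smooth boundary, and Theorem 3 gives a static filter. The constraints can be eliminated although the set of admissible states is not simply connected.

If $c>1$, take $x_0=(-d,0)$ with $d>\sqrt{1+4c^2}$, and $T>d/(c-1)$. Every safe trajectory crosses the line $x_1=0$ exactly once, above or below the island. The controls $(0,\pm\frac12)$ realize both cases. Hence $\mathcal P(0,x_0)$ is disconnected, and the constraints cannot be eliminated. By Corollary 2, every penalized problem of the type considered there has several minimizers at some visited point.

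## 8. CONCLUSION

For smooth systems with a compact convex input set, strict state and input constraints can be removed by a causal invertible change of the input exactly when the sets of remaining strictly feasible controls are contractible. A smooth filter with $n+2$ states then suffices. The condition always holds for linear systems with convex constraints, where the filter can be taken static.

The filter is explicit once a planner and its margins are known, but the general existence proof for the planner is not an algorithm. No claim is made about the numerical conditioning of the transformed problem. The smallest order that always suffices also remains open: Theorems 1 and 4 show only that it is at most $n+2$ and, for $n=4$, at least one.

## APPENDIX A: END OF THE PROOF OF THEOREM 3

Assume (c). We construct a safe feedback by Artstein's patching argument [21], with Clarke's directional derivative $V^\circ$ [22] in place of a gradient.

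*Salient points.* Condition (8) holds automatically at a salient point $\zeta_*$. Indeed, safe trajectories from points of $W$ tending to $\zeta_*$ accumulate on a trajectory from $\zeta_*$ along which $h_i\le0$ for a short time. Since $F(\zeta_*,\mathcal C)$ is compact and convex, the difference quotients of this trajectory have a limit point $F(\zeta_*,u)$. This $u$ satisfies (8).

*A function vanishing on the boundary.* For $\zeta\in W$ near $\partial W$, let $-V(\zeta)$ be the exit time from $W$ along the flow of $(0,e)$. Near a boundary point, choose smooth coordinates $(t,y',y_n)$ in which $e=\partial/\partial y_n$. Then $W=\{y_n<\varphi(t,y')\}$ with $\varphi$ Lipschitz, and $V=y_n-\varphi(t,y')$.

Let $\zeta$ have $0<t<T$, and let $\zeta_*$ be its exit point. By the implicit function theorem, near $\zeta_*$ the function $V$ is a maximum or a minimum of $C^1$ functions whose differentials at $\zeta_*$ are positive multiples of the $dh_i$. The control $u$ of (8) therefore satisfies $V^\circ(\zeta_*;F(\zeta_*,u))\le0$.

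In these coordinates $V^\circ$ does not depend on $y_n$, and $|\zeta-\zeta_*|=|V(\zeta)|$. Hence $V^\circ(\zeta;F(\zeta,u))\le L|V(\zeta)|$, with $L$ depending only on the chart. There is thus an open neighborhood $N$ of $\partial W$ such that every $\zeta\in N\cap W$ with $0<t<T$ has $|V(\zeta)|<1$ and admits a $u\in U$ with

$$V^\circ(\zeta;F(\zeta,u))<|V(\zeta)|\log\frac1{|V(\zeta)|}. \tag{9}$$

By upper semicontinuity, the same $u$ satisfies (9) on a ball around $\zeta$. For fixed $\zeta$, the controls satisfying (9) form a convex set.

*Patching.* Let $N_1\subset N$ be a closed neighborhood of $\partial W$. Cover $W$ by the preceding balls, each with its constant control, and by three more open sets, each with the control $0$:

- $W\setminus N_1$;
- $W'=\{\zeta\in W:\ t<\operatorname{dist}(\zeta,Q\setminus W)\}$, which contains the initial slice of $W$;
- the interior $W''$ in $Q$ of the set of points from which every control is safe, which contains the final slice of $W$.

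A smooth partition of unity gives a feedback $k:W\to U$.

Suppose that a closed-loop trajectory first reaches $\partial W$ at a time $t_1>0$. It never meets $W''$. Shortly before $t_1$, it lies in $N_1\setminus W'$, where $k$ satisfies (9). There $\frac d{dt}\log\log(1/|V|)\le1$ almost everywhere, so $V$ cannot tend to zero. This contradiction and Proposition 6 give (b). □

## APPENDIX B: PROOF OF THEOREM 4(a)

### B.1. The constraint set

Mazur [23] constructed a compact contractible smooth $4$-manifold $M$ whose boundary is not simply connected and whose double is $S^4$. We regard $M$ as a domain in $\mathbb R^4$.

Near a point farthest from the origin, $M$ is strictly convex. Choose an open half-space $H$ that cuts off a small convex cap $M\cap\bar H$ there, with $\partial M\cap\bar H$ a closed $3$-disc. Translate so that $0\in\partial H$, and fix $b\in H\cap\operatorname{int}M$. Let $T=1$, $\zeta_0=(0,b)$, and

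$$\Omega=\Omega_1\cup\Omega_2,\qquad\Omega_1=\{t<1,\ x\in(1-t)\operatorname{int}M\},\qquad\Omega_2=[0,1]\times H.$$

We need a piecewise smooth homotopy $\Gamma:[0,\frac12]\times M\to M$ from the identity to the constant $b$, with bounded derivatives, that preserves both $\operatorname{int}M$ and $M\cap H$.

First, follow an inward vector field equal to $b-y$ on the cap. This moves $M$ into a compact subset of $\operatorname{int}M$. Next, note that $(1-\tau)y+\tau b$ lies in $\operatorname{int}M$ on a neighborhood of the closed subset

$$(\{0,1\}\times\operatorname{int}M)\cup([0,1]\times(\bar H\cap\operatorname{int}M))$$

of $[0,1]\times\operatorname{int}M$. Since $\operatorname{int}M$ is contractible, the restriction of this map to a smaller closed neighborhood extends continuously to the whole product. By relative Whitney approximation, the extension can be made smooth without changing it on the displayed set. Concatenating the two stages and rescaling time gives $\Gamma$.

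Let $\mathcal C$ be a ball centered at $0$ of radius larger than $\sup(|\Gamma|+|\partial_\tau\Gamma|)$.

### B.2. Existence of a filter

From $(t,x)\in\Omega_1$, follow

$$s\mapsto(1-s)\,\Gamma\Big(\frac{s-t}{1-t},\frac x{1-t}\Big)$$

until $s=(1+t)/2$. The state is then in $H$; keep it at rest. This gives a planner $\sigma_1$ on $\Omega_1$, whose trajectories remain in $H$ if they start there.

Take a partition of unity $(\chi_1,\chi_2)$ on $\Omega$ subordinate to $(\Omega_1,\Omega_2)$. Where $\chi_1<1$, the control $\chi_1\sigma_1$ produces a convex combination of paths in $H$. Hence $\chi_1\sigma_1$ is a planner on $W=\Omega$, and Theorem 1 gives a filter.

### B.3. Nonexistence of a static filter

Let $M_0\subset\operatorname{int}M$ be obtained by removing a collar $\partial M\times[0,1)$ from $M$, and put $N=H\cup\operatorname{int}M$. The paths $t\mapsto(1-t)\Gamma(\frac12-t,y)$, $y\in M_0$, show that $\{\frac12\}\times\frac12M_0$ is visited from $\zeta_0$.

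Suppose that a static filter $\phi$ exists for $\{\zeta_0\}$. Each of these points is reached by some input, which we may set to zero after time $\frac12$. The flow of $\phi(\cdot,0)$ therefore carries $\frac12M_0$ through $\Omega$ into $H$ at time $1$. By compactness, the image is already in $H$ at some earlier time.

Dividing by $1-t$ gives a smooth isotopy of $M_0$ in $N$ that ends inside a closed ball contained in $H$. By the isotopy extension theorem, $M_0$ itself lies in a smoothly embedded closed ball $B_0\subset N$.

The set $N$ is simply connected, being the union of two contractible open sets with convex intersection. By van Kampen's theorem, so is $N\setminus B_0$. Choose a noncontractible loop in $\partial M$ that avoids the disc $\partial M\cap\bar H$. This loop is disjoint from $N$, so a small push into the collar gives a loop in $N\setminus B_0$. The pushed loop is thus contractible in $N\setminus M_0$.

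On the other hand, the collar projection extends to a continuous map $N\setminus M_0\to\partial M$. Indeed, by Tietze's theorem, the inclusion of $\partial M\cap H$ in the disc $\partial M\cap\bar H$ extends to $H\setminus\operatorname{int}M$. The original loop is therefore contractible in $\partial M$, a contradiction. □

## APPENDIX C: PROOF OF THEOREM 4(b)

Let $\Delta$ be a simplicial complex with vertex set $\{1,\dots,n\}$, including the empty face. Realize it as a subset $|\Delta|$ of the standard simplex. Put $\operatorname{pos}(x)=\{i:x_i\ge0\}$ and $\mathbf 1=(1,\dots,1)$, and define

$$X=\{x:\operatorname{pos}(x)\in\Delta\},\qquad\mathcal C=\Big\{u:\sum_iu_i\ge1,\ |u_i|\le4\Big\},\qquad x_0=-\tfrac1n\mathbf 1.$$

The complement of $X$ is a finite union of closed rational polyhedra. Let $\Omega=[0,1]\times X$ and $S=\{(0,x_0)\}$.

For $c\in|\Delta|$, the constant control $u_c=3c-\frac1n\mathbf 1$ is strict, and it decreases every coordinate outside $\operatorname{supp}c$. It is therefore safe from $(t,x)$ whenever

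$$\operatorname{pos}(x)\cup\operatorname{supp}c\in\Delta. \tag{10}$$

We show that a filter exists if and only if $|\Delta|$ is contractible.

Every $u\in\mathcal P(0,x_0)$ gives $\sum_ix_i(1)>0$. Normalizing the positive part of $x(1)$ defines a continuous map $\mathcal P(0,x_0)\to|\Delta|$. It sends $u_c$ into the face $\operatorname{supp}c$, so its composition with $c\mapsto u_c$ is homotopic to the identity. If a filter exists, $\mathcal P(0,x_0)$ is contractible, and hence so is $|\Delta|$.

Conversely, let $|\Delta|$ be contractible. Put $d(x)=\frac12\min\{1,\operatorname{dist}_\infty(x,\mathbb R^n\setminus X)\}$. On the relatively closed set $E=\{x\in X:\operatorname{pos}(x)\ne\emptyset\}$, let $c(x)$ be the normalized positive part of $x+d(x)\mathbf 1$. Its support belongs to $\Delta$ and contains $\operatorname{pos}(x)$, so (10) holds on $E$.

A compact contractible polyhedron is an absolute extensor for metric spaces. Hence $c$ extends to a continuous map $X\to|\Delta|$. Outside $E$, (10) is automatic. So $(t,x)\mapsto u_{c(x)}$ is a planner, and Theorem 1 gives a filter.

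Contractibility of finite simplicial complexes is undecidable, by a result going back to Novikov; see the appendix of [24]. This proves (b). □
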